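# The Limits of Ensembling in Double Descent: Lower Bounds and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging $K$ independently initialized random feature models divides the double descent peak by $K$. We ask whether a better designed ensemble can do more. Each member is linear in the $N$ labels and uses $P$ features that do not depend on the data. The features may be arbitrarily correlated across members. Predictions may be combined by any rule that commutes with adding a constant and sees the labels only through the members. We study the variance caused by Gaussian label noise, for ridgeless fits with full-rank designs.

For $P\le N$, this variance is at least $\frac{N+1}{K(N-P+1)}-1$ times the noise level, so the $1/K$ law cannot be improved. For $P>N$, the $1/K$ law holds with its sharp constant for all averages whose weights do not depend on the test point. For ReLU random features in the proportional limit, it holds for all rules. In general, however, it is false. Removing the peak requires of order $\sqrt{N/(P-N)}$ interpolating members, and this many suffice with specially chosen features, interpolants and signed input-dependent weights. The threshold is exact: for any atomless input law, zero noise variance is achievable if and only if $N\le (K-1)\big(K(P-N)+1\big)$.

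## 1 Introduction

The test error of an unregularized model typically peaks when its number of parameters $P$ is close to the number of training points $N$ [1, 2]. Geiger et al. [3] observed that the peak is much reduced when several networks are averaged. D'Ascoli, Refinetti, Biroli and Krzakala [4] explained this in the random features model of lazy learning. Their replica computation shows that the noise and initialization variances diverge like $|P/N-1|^{-1}$, and that averaging $K$ independent initializations divides the divergent terms by $K$.

That ensemble is the simplest one. Its members are independent, each selects the minimum norm solution, and their outputs receive equal weights. One could instead correlate the members so that their errors cancel, coordinate their solutions, take a median, or weight them differently at each test point. For a single model, no choice of full-rank features avoids the peak [5]. Here we determine how many members an ensemble needs in order to avoid it.

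**Contributions.** We consider members that are linear in the labels and have data-independent features. They are combined by a shift-equivariant rule, defined in Section 2, and the label noise is Gaussian.

- We prove a distribution-free lower bound on the noise variance of such ensembles (Theorem 1). For full-rank least squares members, it decays like $1/K$ when $P\le N$ and like $1/K^2$ when $P>N$.
- We find the exact ensemble size at which the noise variance of interpolating members can vanish (Theorem 2). It is $N+1$ at $P=N$, but only $\lceil\sqrt{N+1}\,\rceil$ at $P=N+1$. The construction uses polynomial features, coordinated interpolants and signed weights. It shows that the power $K^2$ in Theorem 1 is necessary.
- We prove the $1/K$ law for interpolating members, with the sharp constant, in two cases (Theorem 3). The first is when the weights do not depend on the test point. The second is when quadratic forms in the features concentrate and $K^2\ll\min(N,P-N)$. In particular, no equivariant rule beats the $1/K$ law near the peak in the model of [4] (Corollary 4).

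**Related work.** Exact asymptotics for independent ensembles were developed further in [6, 7]. Ruben et al. [8] showed, using deterministic equivalents, that splitting a feature budget among independent ridge models does not help at optimal regularization. The peak can be reduced by moving members away from the threshold, through varied widths [9], resampling [10], or down-weighting of nearly singular models [11]. These works evaluate particular ensembles under particular distributions. Lower bounds for aggregated interpolators in realizable regression appear in [12]; they concern sample complexity rather than label noise.

The closest result is due to Holzmüller [5], following [13, 14]. For one ridgeless model with an almost surely full-rank design and noise level $\tau^2$, he bounds the noise variance below by $\tau^2\min(N,P)/(|P-N|+1)$. This extends to the uniform average of i.i.d. members at the cost of a factor $K$, because the cross terms are then nonnegative. It gives no peak for general ensembles. An average of interpolators is one interpolator with $KP$ features, and for $K\ge2$ the bound at that width is below $\tau^2$. We know of no earlier distribution-free bound on the peak for correlated members or input-dependent rules, and of no earlier square-root law.

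## 2 Model

**Data.** The inputs $X=(x_1,\dots,x_N)$ and the test point $x$ are i.i.d. with an arbitrary law $\rho$ on $\mathbb R^D$. The labels are
$$y_i=f^*(x_i)+\varepsilon_i,\qquad \varepsilon\sim\mathcal N(0,\tau^2I_N),\qquad\tau>0,$$
with $f^*$ arbitrary and $\varepsilon$ independent of the inputs.

**Members.** All the randomness of the learner is collected in a variable $\Theta$, independent of the data. It determines $K$ feature maps $z_k:\mathbb R^D\to\mathbb R^P$, square integrable under $\rho$. Their joint law is unrestricted. Let $Z_k\in\mathbb R^{N\times P}$ have rows $z_k(x_i)^\top$. Member $k$ predicts
$$f_k(x)=z_k(x)^\top A_ky=\ell_k(x)^\top y,\qquad \ell_k(x)=A_k^\top z_k(x),$$
where $A_k\in\mathbb R^{P\times N}$ is any measurable function of $(X,\Theta)$. Ridgeless regression, and hence converged lazy training, corresponds to $A_k=Z_k^+$.

Fix an integer $b$ with $\max(0,N-P)\le b\le N$. Let $\mathcal G$ be an event, determined by $(X,\Theta)$, on which
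$$\operatorname{rank}(I_N-Z_kA_k)\le b\quad\text{for all }k .$$
Set
$$p=\mathbb P(\mathcal G),\qquad e=P-N+b .$$
On $\mathcal G$, each member fits at least $N-b$ label directions exactly. We call $e$ the number of *spare parameters*. The two main cases are:

- *interpolating members*, for which $Z_kA_k=I_N$, $b=0$ and $e=P-N$;
- *underparametrized least squares* with full column rank, for which $b=N-P$ and $e=0$.

Other values cover subsampling and spectral truncation. We allow $p<1$ because ReLU designs are singular with positive probability.

**Rules.** The ensemble outputs
$$\hat f(x)=\Phi\big(f_1(x),\dots,f_K(x)\big),$$
where $\Phi$ is measurable and may also depend on $(x,X,\Theta)$. We require it to be *equivariant*:
$$\Phi(u_1+c,\dots,u_K+c)=\Phi(u_1,\dots,u_K)+c .$$
Some condition is needed to exclude $\Phi\equiv0$. This one admits the mean, the median, trimmed means, inverse-variance weighting, and any gating with weights $w_k(x,X,\Theta)$ that sum to one.

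An *average* is a rule $\sum_kw_kf_k(x)$ whose real weights sum to one and depend only on $(X,\Theta)$.

## 3 Analytical results

**The noise variance.** As in [4], we study
$$\mathcal E_{\rm Noise}=\mathbb E_{x,X,\Theta}\operatorname{Var}_\varepsilon\hat f(x),$$
where $\operatorname{Var}Y=\inf_c\mathbb E(Y-c)^2\in[0,\infty]$. It is a lower bound on the test error $\mathbb E(\hat f(x)-f^*(x))^2$.

**Main results.** The first theorem needs no assumption beyond Section 2.

**Theorem 1 (all features, all rules).** *For every equivariant rule,*
$$\frac{\mathcal E_{\rm Noise}}{\tau^2}\ \ge\ \begin{cases}\dfrac{p^2(N+1)}{K(b+1)}-1,& e=0,\\[3mm] \dfrac{4p^2N}{27K^2e+9Kb}-1,& e\ge1.\end{cases}\tag{1}$$
*Moreover, for every $u\ge0$,*
$$\mathbb P\Big(\mathcal G\text{ and }\operatorname{Var}_\varepsilon\hat f(x)\le u\tau^2\Big)\le K\sqrt{\frac{8e(1+u)}N}+\frac{K(b+1)(1+u)}N .\tag{2}$$

Inequality (2) shows that the peak is present at typical test points and is not an effect of rare events. The factor $K^2$ in (1) cannot be replaced by a smaller power of $K$, as the next theorem shows.

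**Theorem 2 (exact threshold).** *Let $\rho$ be atomless and $P=N+e$ with $e\ge0$. There exist $K$ almost surely interpolating members of width $P$ and an equivariant rule with $\mathcal E_{\rm Noise}=0$ if and only if*
$$N\le(K-1)(Ke+1).\tag{3}$$
*Under (3), the features can be deterministic and the rule can be linear, with signed weights depending on $(x,X)$.*

*If (3) holds and $e\ge1$, then $K+r$ such members can reproduce, almost surely, any prescribed estimator of the form $\sum_{a=1}^r\varphi_a(x)\,\lambda_a(X)^\top y$.*

We next identify situations in which this gain is impossible. Given $\Theta$, let the coordinates of $\zeta(x)$ be an orthonormal basis of the span of all $KP$ features in $L^2(\rho)$. Call the features *$\kappa$-concentrated*, where $\kappa\ge1$, if
$$\operatorname{Var}_x\big(\zeta^\top B\zeta\big)\le\kappa\|B\|_F^2\quad\text{for every matrix }B .$$
Conditions of this type are standard in random matrix theory [15]. Centered, jointly Gaussian features satisfy it with $\kappa=2$, whatever their correlations.

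**Theorem 3 (the $1/K$ law above the threshold).** *Let $b=0$, so that $e=P-N$.*

*(a) For all features and every average,*
$$\frac{\mathcal E_{\rm Noise}}{\tau^2}\ge\frac{p^2N}{K(e+1)} .$$

*(b) Suppose that $e\ge1$, that the features are $\kappa$-concentrated on $\mathcal G$, and that*
$$\eta=\Big(\frac{\kappa K^2}{\min(e,N)}\Big)^{1/4}<\frac17 .$$
*Then for every equivariant rule,*
$$\frac{\mathcal E_{\rm Noise}}{\tau^2}\ge(1-7\eta)\frac{p^2N}{Ke} .$$

**Corollary 4 (ReLU random features).** *Let $\rho=\mathcal N(0,I_D)$ and $z_k(x)=\mathrm{ReLU}(\Theta_kx/\sqrt D)$, with independent standard Gaussian matrices $\Theta_k$. Let each member return any least squares solution that is linear in $y$. Fix $K$, and let $N,P,D\to\infty$ proportionally, with $P/N\to\gamma\ne1$. For every sequence of equivariant rules,*
$$\liminf\frac{\mathcal E_{\rm Noise}}{\tau^2}\ \ge\ \begin{cases}\dfrac1{K(1-\gamma)}-1,&\gamma<1,\\[3mm]\dfrac1{K(\gamma-1)},&\gamma>1.\end{cases}$$

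The proofs are given in Appendix B and have four steps.

1. *Reduction to linear weights.* At each test point, no equivariant rule beats the best linear combination of the members.
2. *Counting linear relations.* We adjoin several test points to the training set. A small variance forces linear relations among the feature vectors that concentrate on these points. Exchangeability limits how many such relations there can be.
3. *Polynomial alignment.* We construct an ensemble for which this count is exact.
4. *Concentration.* For concentrated features, adapting the weights to $x$ gains little more than discarding a few label directions. Discarding a few directions does not lower the peak to leading order.

## 4 Analysis of the peak

Consider least squares members with almost surely full-rank designs, and write $d=|P-N|$. Let $K^*$ be the smallest ensemble size at which some choice of features, solutions and rule gives $\mathcal E_{\rm Noise}\le\tau^2$. For atomless $\rho$ and $d\ge2$, Theorems 1–3 and Appendix A.1 give the following bounds.

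| Regime | Rules allowed | Lower bound on $K^*$ | Upper bound on $K^*$ |
|---|---|---|---|
| $P=N-d$ | averages, or all equivariant rules | $\frac{N+1}{2(d+1)}$ | $\lceil\frac{P}{d-1}\rceil$ |
| $P=N+d$ | averages | $\frac N{d+1}$ | $\lceil\frac N{d-1}\rceil$ |
| $P=N+d$ | all equivariant rules | $\frac14\sqrt{N/d}$ | $\lceil\sqrt{N/d}\,\rceil+1$ |

For $d\le N$, the two bounds in each row agree up to an absolute constant.

**Underparametrized regime.** Let $P/N\to\gamma<1$. The mean of $K$ independent Gaussian members has noise variance tending to $\tau^2\gamma/(K(1-\gamma))$. This exceeds the bound (1) by less than $\tau^2$, although both diverge as $\gamma\to1$. No design can reduce the divergent term.

**Interpolation threshold.** At $P=N$, condition (3) reads $K\ge N+1$. With one spare parameter per member, it reads $K^2\ge N+1$.

**Overparametrized regime.** If $P=(1+\delta)N$, then (3) holds as soon as $K(K-1)\delta\ge1$. For $\delta=10^{-4}$, an ensemble of $101$ interpolators can have zero noise variance. For large $N$, every average of $101$ interpolators of that width has noise variance at least $99\tau^2$.

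**Intuition.** The ensemble has $Ke$ spare parameters, so it can cancel $Ke$ directions of noise. This is far fewer than the $N$ directions that it has fitted. The weights supply the missing factor. In our construction, each of the $K$ weights is built from a polynomial with about $Ke$ coefficients. These $K^2e$ coefficients are chosen from the training inputs so that all $N$ noise directions fall into the space that the spare parameters control. The mechanism resembles interference alignment in information theory [16]. Below the threshold there are no spare parameters, and it is unavailable.

## 5 On the effect of the aggregation rule

**Averaging vs. gating.** The ensemble of Theorem 2 can also learn. Take Gaussian inputs, a linear teacher, $P=N+1$ and $D\le\sqrt N$, with $N$ large. Then $\lceil\sqrt{N+1}\,\rceil+D$ interpolating members can reproduce ordinary least squares on $x$. Its test error is
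$$\frac{\tau^2D}{N-D-1}=O\Big(\frac{\tau^2}{\sqrt N}\Big).$$
By Theorem 3(a), every average of as many interpolators of that width has test error $\Omega(\tau^2\sqrt N)$.

**Ensembling vs. overparametrization.** The bound in Theorem 3(a) equals the single-model bound of [5] at width $N-1+K(P-N+1)$. An average stores $KP$ parameters, but only those beyond the threshold accumulate against the noise.

**Random features.** Corollary 4 shows that the order $1/(K|P/N-1|)$ found in [4] is optimal in that model. Medians, gating and coordinated choices of interpolants cannot improve it.

**Limitations.** Three questions remain open.

- For $e\ge1$, Theorem 2 matches Theorem 1 in the number of members at which the peak disappears. We do not determine the smallest possible height at smaller $K$, for general features and rules.
- The interpolants in Theorem 2 are not the minimum norm ones. We do not know whether minimum norm members can achieve the square-root law.
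- A positive ridge generally forces $b=N$, so our bounds say nothing about it.

## References

[1] M. Belkin, D. Hsu, S. Ma, S. Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *PNAS*, 2019.

[2] S. Mei, A. Montanari. The generalization error of random features regression: precise asymptotics and double descent curve. arXiv:1908.05355.

[3] M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. arXiv:1901.01608.

[4] S. d'Ascoli, M. Refinetti, G. Biroli, F. Krzakala. Double trouble in double descent: bias and variance(s) in the lazy regime. arXiv:2003.01054.

[5] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. *ICLR*, 2021. arXiv:2010.01851.

[6] B. Adlam, J. Pennington. Understanding double descent requires a fine-grained bias-variance decomposition. arXiv:2011.03321.

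[7] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners: exact asymptotics for convex losses in high-dimension. *ICML*, 2022.

[8] B. Ruben, W. Tong, H. Chaudhry, C. Pehlevan. No free lunch from random feature ensembles: scaling laws and near-optimality conditions. arXiv:2412.05418.

[9] B. Ruben, C. Pehlevan. Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. arXiv:2307.03176.

[10] M. Wu, Q. Sun. Ensemble linear interpolators: the role of ensembling. arXiv:2309.03354.

[11] K. Chen, D. Jiang, X. Zhang. Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

[12] M. M. Høgsgaard, K. G. Larsen, L.-Y. Zou. The interplay between interpolation and aggregation in regression: optimal sample complexity. arXiv:2605.29819.

[13] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 2022.

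[14] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139.

[15] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.

[16] V. Cadambe, S. Jafar. Interference alignment and degrees of freedom of the $K$-user interference channel. *IEEE Transactions on Information Theory*, 2008.

[17] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099.

[18] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

## A Further analytical results

### A.1 Independent Gaussian members

Suppose that $z_1(x),\dots,z_K(x)$ are independent standard Gaussian vectors. This can be arranged for any atomless $\rho$, since such a law can be mapped measurably onto $\mathcal N(0,I_{KP})$. Take $A_k=Z_k^+$ and uniform weights. The cross terms vanish after averaging over $x$. The mean of an inverse Wishart matrix then gives, for $|P-N|\ge2$,
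$$\mathcal E_{\rm Noise}=\frac{\tau^2}K\,\mathbb E\|Z_1^+\|_F^2=\frac{\tau^2\min(N,P)}{K(|P-N|-1)} .$$
This proves the first two upper bounds in the table. It also shows that the leading constants in Theorem 3 are sharp.

### A.2 The peak without label noise

Let $\rho=\mathcal N(0,I_D)$ with $N<D$, and let $f^*(x)=\beta^\top x$ with an independent $\beta\sim\mathcal N(0,F^2I_D/D)$. Here we allow $\tau=0$. Replace $\mathcal G$ by its intersection with the event
$$s_{\min}(X)\ge(\sqrt D-\sqrt N)/2,$$
which has probability at least $1-\exp(-(\sqrt D-\sqrt N)^2/8)$ [18]. Put
$$\tau_{\rm eff}^2=\tau^2+\tfrac14F^2\big(1-\sqrt{N/D}\big)^2 .$$
Let $h$ be any applicable lower bound on $\mathcal E_{\rm Noise}/\tau^2$ from (1) or Theorem 3. Then
$$\mathbb E\big(\hat f(x)-f^*(x)\big)^2\ge\tfrac12\tau_{\rm eff}^2\,h-F^2 .$$

Indeed, given $(X,\Theta)$ in $\mathcal G$, the labels are Gaussian with covariance at least $\tau_{\rm eff}^2I_N$. They have the law of $y'+\varepsilon'$, with $\varepsilon'\sim\mathcal N(0,\tau^2_{\rm eff}I_N)$ independent of $y'$. The proofs below use only the contribution of $\mathcal G$ and do not depend on the mean of the labels. Conditioning on $y'$ therefore gives $\mathbb E\hat f(x)^2\ge\tau_{\rm eff}^2h$. The claim follows from $(\hat f-f^*)^2\ge\frac12\hat f^2-(f^*)^2$.

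## B Proofs

### B.1 Toolkit

#### B.1.1 Reduction to linear weights

Define
$$v(x)=\min_{w_1+\dots+w_K=1}\Big\|\sum_kw_k\ell_k(x)\Big\|^2,\qquad V=\mathbb E_x\,v(x).$$
Both depend on $(X,\Theta)$. The first lemma is the classical optimality of generalized least squares among equivariant estimators of a Gaussian location.

**Lemma 5.** *Every equivariant rule satisfies $\operatorname{Var}_\varepsilon\hat f(x)\ge\tau^2v(x)$.*

*Proof.* Assume $v=v(x)>0$. Let $\ell$ be the shortest vector in the affine hull of the $\ell_k(x)$. Then $\ell_k(x)^\top\ell=v$ for all $k$. Write $\varepsilon=\varepsilon_\perp+g\,\ell/\sqrt v$, where $g\sim\mathcal N(0,\tau^2)$ is independent of $\varepsilon_\perp$. The second term adds $g\sqrt v$ to every member, and hence to $\hat f(x)$. Given $\varepsilon_\perp$, the variance of $\hat f(x)$ is therefore $\tau^2v$. ∎

#### B.1.2 Linear relations on an enlarged sample

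Adjoin $s$ independent test points $x_j$, indexed by $T=\{N+1,\dots,N+s\}$. Let $\bar Z_k\in\mathbb R^{(N+s)\times P}$ be the design of member $k$ on all the points. Set
$$\mathcal R_k=\ker\bar Z_k^\top,\qquad \mathcal R=\sum_k\mathcal R_k,\qquad E=\sum_k\big(\operatorname{rank}\bar Z_k-N+b\big).$$
These objects do not depend on which points are used for training.

Given weights $w_{jk}$ with $\sum_kw_{jk}=1$ for each $j\in T$, define $R:\mathbb R^T\to\mathbb R^{N+s}$ by
$$Rc=\Big(-\sum_{j\in T}c_j\sum_kw_{jk}\ell_k(x_j),\ \ c\Big).$$

**Lemma 6.** *On $\mathcal G$, we have $0\le E\le Ke$ and $\dim\mathcal R\le K(s+b)-E$. For any weights, the subspace $C=\{c:Rc\in\mathcal R\}$ has codimension at most $E$.*

*Proof.* Write $H_k=Z_kA_k$ and $r_k=\operatorname{rank}\bar Z_k$. Since $\operatorname{rank}(I-H_k)\le b$, we have $N-b\le r_k\le P$. Together with $\dim\mathcal R_k=N+s-r_k$, this gives the first two claims.

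Let $R_kc=(-\sum_jc_j\ell_k(x_j),\,c)$. If $(a,c)\in\mathcal R_k$, then
$$Z_k^\top a+\sum_jc_jz_k(x_j)=0 .$$
Applying $A_k^\top$ shows that $R_kc=(H_k^\top a,c)$.

The condition $H_k^\top a=a$ removes at most $b$ dimensions from $\mathcal R_k$. Each remaining vector equals $R_kc$, and so is determined by $c$. Hence $C_k=\{c:R_kc\in\mathcal R_k\}$ has dimension at least $N+s-r_k-b$. Its codimension is at most $r_k-N+b$.

Finally, $R=\sum_kR_kW_k$, where $W_k=\operatorname{diag}(w_{jk})_{j\in T}$. So $C$ contains every $c$ such that $W_kc\in C_k$ for all $k$. These are at most $E$ linear conditions. ∎

#### B.1.3 A reweighting lemma

The following is a matrix-weighted variant of the coherence-reducing reweighting of Cohen et al. [17, Lemma 1].

**Lemma 7.** *Let $L_1,\dots,L_K$ be matrices of the same size with $N$ columns, and let $\mu,\alpha>0$. For $0\prec\Lambda\preceq I_N$, define*
$$G_{kl}=\operatorname{Tr}(L_k\Lambda L_l^\top)+\mu\delta_{kl},\qquad \tilde L_k=\sum_l(G^{-1/2})_{kl}L_l\Lambda^{1/2},\qquad Q=\sum_k\tilde L_k^\top\tilde L_k .$$
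*There is a choice of $\Lambda$ with $\operatorname{rank}(I-\Lambda)\le K/\alpha$ and $\operatorname{Tr}Q^2\le\alpha K$.*

*Proof.* Minimize $\log\det G-\alpha\log\det\Lambda$ over $0\prec\Lambda\preceq I$. Since $G\succeq\mu I$, the objective tends to infinity as $\Lambda$ becomes singular. A minimizer therefore exists.

For a unit vector $a$, consider the path $\Lambda+\theta\,\Lambda^{1/2}aa^\top\Lambda^{1/2}$. The derivative of the objective at $\theta=0$ is $a^\top Qa-\alpha$. Small negative $\theta$ is always feasible, so $Q\preceq\alpha I$.

If $a\in\operatorname{range}(I-\Lambda)$, then $\Lambda^{1/2}a$ lies in the same range, and small positive $\theta$ is feasible too. Thus $a^\top Qa=\alpha$ for such $a$. Both claims now follow from
$$\operatorname{Tr}Q=\operatorname{Tr}\big(G^{-1}(G-\mu I)\big)\le K .\qquad∎$$

### B.2 The general lower bound: proof of Theorem 1

Let $\Pi$ be the orthogonal projector onto $\mathcal R$, and put $\pi=\sum_{j\in T}\Pi_{jj}$. The event $\{\dim\mathcal R\le K(s+b)\}$ contains $\mathcal G$ and is invariant under permutations of the $N+s$ points. Exchangeability of the diagonal entries of $\Pi$, an argument used for leverage scores in [13, 17], gives
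$$\mathbb E[\mathbf 1_{\mathcal G}\,\pi]\le\frac{sK(s+b)}{N+s}.\tag{4}$$

We claim that on $\mathcal G$, for every $J\subseteq T$,
$$(|J|-Ke)_+^2\le\pi\sum_{j\in J}\big(1+v(x_j)\big).\tag{5}$$
At each $x_j$, choose weights attaining $v(x_j)$. Column $j$ of $R$ then has squared norm $1+v(x_j)$. By Lemma 6, $C$ contains $m=(|J|-Ke)_+$ orthonormal vectors $c_1,\dots,c_m$ supported on $J$. Since $Rc_a\in\mathcal R$,
$$m=\sum_a\langle Rc_a,(0,c_a)\rangle=\sum_a\langle Rc_a,\Pi(0,c_a)\rangle .$$
Orthonormality gives
$$\sum_a\|Rc_a\|^2\le\sum_{j\in J}(1+v(x_j)),\qquad\sum_a\|\Pi(0,c_a)\|^2\le\pi .$$
The Cauchy–Schwarz inequality proves (5).

**The mean.** Take $J=T$ and $s>Ke$. Jensen's inequality given $(X,\Theta)$, followed by (5) and (4), yields
$$\mathbb E\frac{\mathbf 1_{\mathcal G}}{1+V}\le s\,\mathbb E\frac{\mathbf 1_{\mathcal G}}{\sum_{j\in T}(1+v(x_j))}\le\frac{s^2K(s+b)}{(s-Ke)^2(N+s)} .$$
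If $e=0$, take $s=1$; the right side is $K(b+1)/(N+1)$. If $e\ge1$, take $s=3Ke$; it is at most $(27K^2e+9Kb)/(4N)$. By Cauchy–Schwarz,
$$p^2\le\mathbb E\big[\mathbf 1_{\mathcal G}(1+V)\big]\ \mathbb E\frac{\mathbf 1_{\mathcal G}}{1+V}.$$
Together with Lemma 5, this proves (1).

**The tail.** Take $J=\{j\in T:v(x_j)\le u\}$. Since $(|J|-Ke)_+^2\ge|J|(|J|-2Ke)$, inequality (5) gives
$$|J|\le2Ke+(1+u)\pi\quad\text{on }\mathcal G .$$
Taking expectations and using (4),
$$\mathbb P\big(\mathcal G,\ v(x)\le u\big)\le\frac{2Ke}s+\frac{(1+u)K(s+b)}N .$$
Choose $s=\max\big(1,\lceil\sqrt{2eN/(1+u)}\,\rceil\big)$ and apply Lemma 5 to obtain (2). ∎

### B.3 The exact threshold: proof of Theorem 2

#### B.3.1 Necessity

If $\mathcal E_{\rm Noise}=0$, then $v(x)=0$ almost surely, by Lemma 5. Take $s=Ke+1$ and draw $N+s$ points. Almost surely, for each of the finitely many ordered choices of $N$ training points among them, the members interpolate and $v$ vanishes at the other $s$ points.

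For each choice, the optimal weights give $Rc=(0,c)$. By Lemma 6, the vectors of $\mathcal R$ that vanish on the chosen $N$ coordinates form a space of dimension at least $s-E\ge1$.

For some choice of $N$ coordinates, the restriction of $\mathcal R$ to them has rank $\min(N,\dim\mathcal R)$. Its kernel is nontrivial, so this rank is $N$. Therefore
$$N+s-E\le\dim\mathcal R\le Ks-E .$$
This says $N\le(K-1)s$, which is (3).

#### B.3.2 Sufficiency

Index the members by $k=0,\dots,K-1$, and put
$$n=(K-1)e+1,\qquad N_0=Kn-1=(K-1)(Ke+1)\ge N .$$
Write $\mathcal P_m$ for the polynomials of degree less than $m$. Fix a measurable function $t(x)>0$ whose law is atomless and has finite moments of all positive and negative orders. A Borel injection into $[1,2]$ always works. For Gaussian inputs, so does the exponential of one coordinate.

**A nondegenerate linear system.** Split a monic polynomial $\psi$ of degree $N_0$ into blocks:
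$$\psi(t)=\sum_{k=0}^{K-1}t^{kn}u_k(t),\qquad u_k\in\mathcal P_n .$$
Since $n+e-1=Ke$, the map
$$M_\psi:(\mathcal P_e)^K\to\mathcal P_{Ke},\qquad(h_k)_k\mapsto\sum_ku_kh_k$$
acts between spaces of equal dimension. For $e=0$ it is trivially bijective, and we set its determinant to $1$.

The blocks $u_k=t^{ke}$ define a monic $\psi$ of degree $N_0$ for which $M_\psi$ is bijective. Hence $\det M_\psi$ is a nonzero polynomial in the $N_0$ roots of $\psi$.

Fix negative values for $N_0-N$ of the roots so that the determinant remains a nonzero polynomial in the other $N$. This is possible because a nonzero polynomial cannot vanish on an open set. Let $q$ be the monic polynomial with these fixed roots. It is positive on $(0,\infty)$.

Given the training inputs, set
$$t_i=t(x_i),\qquad\omega(t)=\prod_{i=1}^N(t-t_i),\qquad\psi=q\,\omega .$$
A nonzero polynomial in independent atomless variables is almost surely nonzero. So, almost surely, the $t_i$ are distinct and $M_\psi$ is bijective.

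**Features.** Member $k$ uses the $P$ deterministic features
$$q(t)\,t^{a-kn},\qquad a=0,\dots,P-1,\qquad t=t(x).$$

**Interpolants.** Let $g_k\in\mathcal P_N$ be the polynomial with $g_k(t_i)=t_i^{kn}y_i/q(t_i)$ for all $i$. Then
$$\sum_ku_k(t_i)g_k(t_i)=\frac{\psi(t_i)\,y_i}{q(t_i)}=0 .$$
Thus $\sum_ku_kg_k=\omega\chi$ for a polynomial $\chi\in\mathcal P_{n-1}\subseteq\mathcal P_{Ke}$. Put $(h_k)_k=M_\psi^{-1}\chi$ and
$$f_k(x)=q(t)\,t^{-kn}\big(g_k(t)-\omega(t)h_k(t)\big).$$
The bracket has degree less than $N+e=P$, so $f_k$ lies in the span of the features of member $k$. It is linear in $y$, and $f_k(x_i)=y_i$ for all $i$.

**Weights.** Almost surely $\psi(t(x))\ne0$. The weights
$$w_k(x,X)=\frac{t^{kn}u_k(t)}{\psi(t)}$$
sum to one, and
$$\sum_kw_kf_k=\frac q\psi\Big(\omega\chi-\omega\sum_ku_kh_k\Big)=0 .$$
On the exceptional null sets, use minimum norm solutions and uniform weights. This proves $\mathcal E_{\rm Noise}=0$.

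#### B.3.3 Reproducing a given estimator

Let $e\ge1$. Then $\psi=q\omega$ lies in the span of the features of member $0$, and it vanishes on the training set. For $a=1,\dots,r$, add a member with these features and prediction
$$f'_a(x)=f_0(x)+\psi(t(x))\,\lambda_a(X)^\top y .$$
Each new member interpolates. The rule
$$\sum_kw_kf_k(x)+\sum_{a=1}^r\frac{\varphi_a(x)}{\psi(t(x))}\big(f'_a(x)-f_0(x)\big)$$
has weights summing to one, and it equals $\sum_a\varphi_a(x)\lambda_a(X)^\top y$. ∎

### B.4 The $1/K$ law: proof of Theorem 3

Write $z_k=\Gamma_k\zeta$ almost everywhere, where the matrix $\Gamma_k$ depends only on $\Theta$. Put
$$L_k=\Gamma_k^\top A_k,\qquad L_w=\sum_kw_kL_k .$$
Then $\sum_kw_k\ell_k(x)=L_w^\top\zeta(x)$, and its mean squared norm is $\|L_w\|_F^2$.

#### B.4.1 Averages, with a few directions removed

The case $K=m=1$, $j=0$ of the next lemma recovers the overparametrized bound of [5].

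**Lemma 8.** *Let $b=0$, and let $0\le j<m\le N$ be integers. There is a nonnegative function $Y$ of $(X,\Theta)$ with*
$$\mathbb E[\mathbf 1_{\mathcal G}Y]\ge\Big(1-\frac jm\Big)^2\frac{p^2N}{K(e+m)}$$
*such that, on $\mathcal G$,*
$$\|L_w-B\|_F^2\ge Y\quad\text{whenever }\sum_kw_k=1\text{ and }\operatorname{rank}B\le j .$$

*Proof.* Let $I$ be a set of $m$ training indices. Let $Z_k^{-I}$ be $Z_k$ with the rows in $I$ deleted. Let $\Pi_I$ be the orthogonal projector onto
$$U_I=\sum_k\Gamma_k^\top\ker Z_k^{-I},$$
and set $S_I=\sum_{i\in I}\|\Pi_I\zeta(x_i)\|^2$.

The space $U_I$ does not depend on $(x_i)_{i\in I}$. On $\mathcal G$, each $Z_k$ has rank $N$, so $\dim U_I\le K(e+m)$. Conditioning on $\Theta$ and the inputs outside $I$ gives
$$\mathbb E[\mathbf 1_{\mathcal G}S_I]\le\mathbb E\big[\mathbf 1_{\{\dim U_I\le K(e+m)\}}S_I\big]\le mK(e+m).\tag{6}$$

Now work on $\mathcal G$, and let a subscript $I$ on $L_w$ or $B$ select the columns in $I$. Since $Z_kA_k=I_N$, the columns of $(L_w)_I$ lie in $U_I$. Moreover, the matrix $M$ with rows $(\Pi_I\zeta(x_i))^\top$, $i\in I$, satisfies $M(L_w)_I=I_m$.

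Choose an orthogonal projector $\Omega$ of rank $m-j$ with $B_I\Omega=0$. Then
$$m-j=\operatorname{Tr}\big(M(L_w-B)_I\,\Omega\big)\le\sqrt{S_I}\,\|(L_w-B)_I\|_F .$$
Let $\bar S$ be the average of $S_I$ over all sets of size $m$. Each column belongs to a fraction $m/N$ of these sets, so
$$\|L_w-B\|_F^2\ge\frac Nm\operatorname*{avg}_I\frac{(m-j)^2}{S_I}\ge\frac{N(m-j)^2}{m\bar S}.$$
Define $Y$ as the right side on $\mathcal G$, and as zero elsewhere. Cauchy–Schwarz and (6) give $\mathbb E[\mathbf 1_{\mathcal G}/\bar S]\ge p^2/(mK(e+m))$, which completes the proof. ∎

For an average, $\mathcal E_{\rm Noise}=\tau^2\,\mathbb E\|L_w\|_F^2$. Lemma 8 with $j=0$ and $m=1$ proves part (a).

#### B.4.2 Weights that depend on the test point

Let $1\le j<m\le N$. We show that if the features are $\kappa$-concentrated on $\mathcal G$, then
$$V\ge\big(1-K\sqrt{\kappa/j}\,\big)\,Y\quad\text{on }\mathcal G.\tag{7}$$

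Fix $(X,\Theta)$ in $\mathcal G$ and $\mu>0$. Apply Lemma 7 with $\alpha=K/j$, and define
$$\hat G_{kl}(x)=\zeta^\top L_k\Lambda L_l^\top\zeta+\mu\delta_{kl},\qquad\Xi(x)=G^{-1/2}\big(\hat G(x)-G\big)G^{-1/2}.$$
The entry $\Xi_{kl}$ is the quadratic form $\zeta^\top\tilde L_k\tilde L_l^\top\zeta$ minus its mean. Therefore
$$\mathbb E_x\|\Xi\|_F^2\le\kappa\sum_{k,l}\|\tilde L_k\tilde L_l^\top\|_F^2=\kappa\operatorname{Tr}Q^2\le\frac{\kappa K^2}j .\tag{8}$$

Let $\Omega$ be the orthogonal projector onto $\ker(I-\Lambda)$. Then $\Lambda\succeq\Omega$ and $\operatorname{rank}(I-\Omega)\le j$. For every $w$ summing to one, Lemma 8 with $B=L_w(I-\Omega)$ gives
$$w^\top Gw\ge\|L_w\Omega\|_F^2\ge Y .$$
Since $\Lambda\preceq I$ and $\hat G\succeq0$, we obtain, simultaneously for all such $w$,
$$\|L_w^\top\zeta(x)\|^2+\mu\|w\|^2\ge w^\top\hat G(x)\,w\ge\big(1-\|\Xi(x)\|_F\big)_+Y .$$
Let $v_\mu(x)$ be the minimum of the left side over these $w$. By (8),
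$$\mathbb E_xv_\mu\ge\big(1-K\sqrt{\kappa/j}\,\big)Y .$$
As $\mu\downarrow0$, the function $v_\mu$ decreases to $v$. For $\mu\le1$, it is bounded by the integrable function $\|\ell_1(x)\|^2+1$. Dominated convergence proves (7).

To finish, put $e'=\min(e,N)$ and choose
$$j=\lceil\eta^2e'\rceil,\qquad m=\lceil\eta e'\rceil .$$
Since $\eta^2e'=\kappa K^2/\eta^2\ge1$, we have
$$K\sqrt{\kappa/j}\le\eta,\qquad j/m\le2\eta,\qquad m\le2\eta e'\le N .$$
Lemma 5, inequality (7) and Lemma 8 now give
$$\frac{\mathcal E_{\rm Noise}}{\tau^2}\ge\frac{(1-\eta)(1-2\eta)^2}{1+2\eta}\,\frac{p^2N}{Ke}\ge(1-7\eta)\frac{p^2N}{Ke}.\qquad∎$$

### B.5 The random feature model: proof of Corollary 4

**Concentration.** Let $W$ be an $n\times D$ standard Gaussian matrix with $n=O(D)$. For $g\sim\mathcal N(0,I_D)$, put
$$\xi=\mathrm{ReLU}(Wg/\sqrt D),\qquad\Sigma=\mathbb E_g\,\xi\xi^\top .$$
By standard Gaussian estimates, the following hold with probability tending to one:

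- $\|W\|_{\rm op}=O(\sqrt D)$;
- every row satisfies $\|W_a\|^2\ge D/2$;
- the cosines $c_{aa'}$ between distinct rows are $O(\sqrt{\log D/D})$.

Let $\sigma_r$ be the normalized Hermite coefficients of ReLU. By homogeneity,
$$\Sigma_{aa'}=\frac{\|W_a\|\,\|W_{a'}\|}D\sum_{r\ge0}\sigma_r^2\,c_{aa'}^r .$$
Each matrix $(c_{aa'}^r)$ is positive semidefinite, and $\sigma_4^2=1/(48\pi)$. The matrix $(c_{aa'}^4)$ has unit diagonal and off-diagonal row sums $O(\log^2D/D)$. Hence $\Sigma\succeq\frac14\sigma_4^2I$ for large $D$.

The isotropic vector $\zeta=\Sigma^{-1/2}\xi$ is thus an $L$-Lipschitz function of $g$, with $L=O(1)$. For symmetric $B$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}(\zeta^\top B\zeta)\le4L^2\,\mathbb E\|B\zeta\|^2=4L^2\|B\|_F^2 .$$
General $B$ follows by symmetrization. Taking $W$ to be the stacked matrices $\Theta_k$ shows that the features are $\kappa$-concentrated, with $\kappa=O(1)$, with probability tending to one.

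**Rank.** Consider independent copies of an isotropic, $\kappa$-concentrated vector in $\mathbb R^n$. The squared distance of one copy from a fixed subspace of codimension $r\ge1$ has mean $r$ and second moment at most $r^2+\kappa r$. It is therefore nonzero with probability at least $r/(r+\kappa)$.

The expected number of copies needed to span $\mathbb R^n$ is then at most
$$\sum_{r=1}^n\Big(1+\frac\kappa r\Big)\le n+\kappa(1+\log n).$$
At least $n$ copies are always needed. By Markov's inequality, $n+d$ copies fail to span with probability at most $\kappa(1+\log n)/(d+1)$.

If $\gamma>1$, apply this to the columns of $Z_k$ given $X$, using the concentration step with $W=X$. If $\gamma<1$, apply it to the rows of $Z_k$ given $\Theta_k$, with $W=\Theta_k$. In both cases, all $K$ designs have full rank with probability tending to one.

**Conclusion.** Let $\mathcal G$ be the event that the designs have full rank and the features are $\kappa$-concentrated. Then $p\to1$. For $\gamma<1$, apply Theorem 1 with $b=N-P$ and $e=0$. For $\gamma>1$, apply Theorem 3(b), in which $\eta\to0$. ∎
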